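\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of eigen-componentwise convergence of SGD\\ on least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When stochastic gradient descent (SGD) is applied to a least-squares (LS) problem, the components of the error along the eigenvectors of the Hessian decay at different speeds. Chen and Nakatsukasa bounded the second moment of each component and derived rates for polynomially decaying step sizes. We give a short, self-contained proof of their bound, in which one identity controls both a single component and the overall error. The proof also removes a factor equal to the condition number of the Hessian. We then obtain the rates for both of their decaying step sizes from one comparison, using only that the overall error is bounded. The resulting exponents improve on theirs and do not involve the smallest eigenvalue, except in its own component.
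\end{abstract}

\section{Introduction}
SGD goes back to Robbins and Monro~\cite{RM}. It minimizes an average of functions by following, at each iteration, the negative gradient of one of them chosen at random. For an LS problem $\min_x\frac12\|Ax-b\|^2$ an iteration reads a single row of $A$, which makes the method a close relative of the randomized Kaczmarz algorithm~\cite{NSW,SV}.

Both methods reduce the error fastest, at first, along the leading right singular vectors of $A$. Jiao, Jin and Lu~\cite{JJL} and Jin and Lu~\cite{JL} explained this by splitting the error into two spectral blocks, and Steinerberger~\cite{St} computed the mean of each component for randomized Kaczmarz. Our starting point is the paper of Chen and Nakatsukasa~\cite{CN}. Their main theorem bounds the second moment of each component, for variable step sizes and without assuming that $Ax=b$ is consistent.

Our aim is to prove that theorem and its rates with less work. As in~\cite{CN}, we follow one component together with the overall error. Three observations shorten the argument.
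\begin{enumerate}
\item If the recurrence for a component is kept as an equality, its sum over all components is the recurrence for the overall error. Two scalar recurrences, solved forwards, then give the theorem. This replaces an estimate imported from~\cite{NSW} and a backward induction on three sequences of coefficients.
\item The optimal residual is orthogonal to the range of $A$. This replaces an appeal to strong convexity and saves a factor $\kappa_2(A)^2$.
\item To find the rate of a component, it is enough to know that the overall error is \emph{bounded}. The components then decouple, and one lemma does the work of the eight in~\cite[Sections 6 and 7]{CN}.
\end{enumerate}
The individual tools are known. Varre, Pillaud-Vivien and Flammarion~\cite[Section 4]{VPF} work with the exact componentwise recurrence for noiseless problems and a fixed step size, and Jin and Lu~\cite[Theorem 3.3]{JL} bound the variance by past residuals. Our one lemma is a form of Chung's lemma~\cite{Ch}. We prove everything that we use.

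Section~\ref{sec:mot} recalls the statements of~\cite{CN}, and Section~\ref{sec:gen} proves the main theorem. Sections~\ref{sec:fix} and~\ref{sec:dec} treat fixed and decaying step sizes. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Empty sums are $0$ and empty products are $1$.

\section{Motivation: Chen and Nakatsukasa's paper}\label{sec:mot}
Let $A\in\mathbb{R}^{M\times N}$ have full column rank, rows $a_i$, singular values $\sigma_{\max}=\sigma_1\ge\dots\ge\sigma_N=\sigma_{\min}$, and orthonormal right singular vectors $v_1,\dots,v_N$. Let $x_*$ minimize $F(x)=\frac12\|Ax-b\|^2$, with minimum $F_*$. The residual $r=Ax_*-b$ satisfies $A^\top r=0$ and $\|r\|^2=2F_*$. From a fixed $x_0$, SGD runs
\[
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=M\bigl(\langle a_{i_k},x_k\rangle-b_{i_k}\bigr)a_{i_k},
\]
where the $i_k$ are independent and uniform on $\{1,\dots,M\}$. Put
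\[
e_k=x_k-x_*,\qquad L=M\max_i\|a_i\|^2,\qquad \sigma^2=\sum_{i=1}^M M\|a_i\|^2r_i^2 .
\]
Here $L$ is the quantity $M\tilde L$ of~\cite{CN}, and $\sigma^2$ is the mean squared norm of the stochastic gradient at $x_*$. The step sizes are deterministic and, unless we say otherwise, satisfy
\begin{equation}\label{eq:step}
0\le\alpha_k\le\frac1{2L}.
\end{equation}

Fix $\ell$ and $n$. The two general results of~\cite{CN}, Theorems 4.1 and 4.6 there, are
\begin{align}
\E[\langle e_{n+1},v_\ell\rangle]&=\Bigl(\prod_{k=0}^n(1-\alpha_k\sigma_\ell^2)\Bigr)\langle e_0,v_\ell\rangle,\label{eq:mean}\\
\E[\langle e_{n+1},v_\ell\rangle^2]&\le A_0\langle e_0,v_\ell\rangle^2+B_0\|e_0\|^2+C_0.\label{eq:main}
\end{align}
Inequality~\eqref{eq:main} is the main theorem. Its coefficients are
\begin{equation}\label{eq:coef}
\begin{aligned}
A_k&=\prod_{i=k}^n(1-2\alpha_i\sigma_\ell^2),&
P_{k,j}&=\prod_{i=k}^{j-1}(1-\alpha_i\sigma_{\min}^2),\\
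B_k&=\beta\sum_{j=k}^nA_{j+1}\alpha_j^2P_{k,j},\qquad&
C_0&=2\sum_{k=0}^n\alpha_k^2\bigl(\sigma^2B_{k+1}+LF_*A_{k+1}\bigr),
\end{aligned}
\end{equation}
with $\beta=c(A)L\sigma_{\max}^2$ and $c(A)=\sigma_{\max}^2/\sigma_{\min}^2$. These are the formulas of~\cite{CN} after substituting their abbreviations
\[
A(\alpha)=1-2\alpha\sigma_\ell^2,\quad B(\alpha)=\beta\alpha^2,\quad C(\alpha)=2LF_*\alpha^2,\quad p(\alpha)=1-\alpha\sigma_{\min}^2,\quad q(\alpha)=2\sigma^2\alpha^2 .
\]

Condition~\eqref{eq:step} is stated in their Lemma 4.5, on which their theorem rests. It cannot simply be dropped: for $M=N=1$, $A=1$, $b=0$, $x_0=1$, $n=1$ and $\alpha_0=\alpha_1=2$, inequality~\eqref{eq:main} would read $1\le-7$.

\section{Eigencomponent Convergence of SGD: the General Bound}\label{sec:gen}
Since $Ax_k-b=Ae_k+r$ and $A^\top r=0$, averaging over $i_k$ gives $\E[g_k\,|\,x_k]=A^\top Ae_k$. Hence
\begin{equation}\label{eq:drift}
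\E[\langle g_k,v_\ell\rangle\,|\,x_k]=\sigma_\ell^2\langle e_k,v_\ell\rangle .
\end{equation}
Each step therefore multiplies $\E[\langle e_k,v_\ell\rangle]$ by $1-\alpha_k\sigma_\ell^2$, which is~\eqref{eq:mean}. We turn to the second moment. As $c(A)\ge1$, the following statement contains the main theorem of~\cite{CN}.

\begin{theorem}\label{thm:main}
Under~\eqref{eq:step}, inequality~\eqref{eq:main} holds with the coefficients~\eqref{eq:coef} for every $\beta\ge L\sigma_{\max}^2$.
\end{theorem}
\begin{proof}
Write $u_k=\E\langle e_k,v_\ell\rangle^2$, $w_k=\E\|e_k\|^2$ and $h_k=\E\|Ae_k\|^2$, so that $\sigma_{\min}^2w_k\le h_k\le\sigma_{\max}^2w_k$. Squaring $\langle e_k-\alpha_kg_k,v_\ell\rangle$ and using~\eqref{eq:drift}, we get
\begin{equation}\label{eq:id}
u_{k+1}=(1-2\alpha_k\sigma_\ell^2)u_k+\alpha_k^2\,\E\langle g_k,v_\ell\rangle^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:noise}
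\E\|g_k\|^2=\E\sum_{i=1}^MM\|a_i\|^2(Ae_k+r)_i^2\le\min\bigl\{Lh_k+2LF_*,\ 2Lh_k+2\sigma^2\bigr\}.
\end{equation}
Both bounds use $M\|a_i\|^2\le L$, the first together with $Ae_k\perp r$ and the second with $(s+t)^2\le2s^2+2t^2$. Sum~\eqref{eq:id} over $\ell$, and use the second bound and $2\alpha_kL\le1$:
\begin{equation}\label{eq:norm}
\begin{aligned}
w_{k+1}=w_k-2\alpha_kh_k+\alpha_k^2\,\E\|g_k\|^2&\le w_k-\alpha_kh_k+2\sigma^2\alpha_k^2\\
&\le(1-\alpha_k\sigma_{\min}^2)w_k+2\sigma^2\alpha_k^2 .
\end{aligned}
\end{equation}
The first bound gives $\E\langle g_k,v_\ell\rangle^2\le\beta w_k+2LF_*$. Since $\sigma_{\max}^2\le\|A\|_F^2\le L$, the factors $1-\alpha_k\sigma_{\min}^2$ and $1-2\alpha_k\sigma_\ell^2$ lie in $[0,1]$. We may thus iterate~\eqref{eq:norm} and then~\eqref{eq:id}:
\begin{align}
w_j&\le W_j:=P_{0,j}w_0+2\sigma^2\sum_{k=0}^{j-1}\alpha_k^2P_{k+1,j},\label{eq:W}\\
u_{n+1}&\le U_{n+1}:=A_0u_0+\sum_{j=0}^nA_{j+1}\alpha_j^2\bigl(\beta W_j+2LF_*\bigr).\label{eq:U}
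\end{align}
When~\eqref{eq:W} is inserted in~\eqref{eq:U}, the coefficient of $w_0$ is $B_0$ and the coefficient of $2\sigma^2\alpha_k^2$ is $B_{k+1}$. So $U_{n+1}=A_0u_0+B_0w_0+C_0$.
\end{proof}
\noindent
Restarting the iteration at $x_k$ gives the version conditioned on $x_k$, which is~\cite[Lemma 4.7]{CN}. Inequality~\eqref{eq:norm} is the estimate that~\cite{CN} takes from Needell, Srebro and Ward~\cite{NSW}, and the splitting behind the second bound in~\eqref{eq:noise} is the one used in~\cite{NSW}.

We next specialize to the step sizes studied in~\cite{CN}.

\section{Fixed Step Size}\label{sec:fix}
For a consistent problem, the same computation recovers~\cite[Theorem 5.2]{CN}, again with $c(A)$ removed. Condition~\eqref{eq:step} is not needed here.
\begin{corollary}
If $F_*=0$, $\alpha_k=\alpha>0$ and $\beta\ge L\sigma_{\max}^2$, then
\[
\E[\langle e_n,v_\ell\rangle^2]\le(1-2\alpha\sigma_{\min}^2+\alpha^2\beta)^n\|e_0\|^2 .
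\]
\end{corollary}
\begin{proof}
The equality in~\eqref{eq:norm} and the first bound in~\eqref{eq:noise} hold for any step size. They give $w_{k+1}\le(1-2\alpha\sigma_{\min}^2+\alpha^2\beta)w_k$. The factor is at least $(1-\alpha\sigma_{\min}^2)^2\ge0$, so we can iterate, and $u_n\le w_n$.
\end{proof}

\section{$1/k$ and $1/k^\gamma$ Decaying Step Sizes}\label{sec:dec}
We handle both cases at once. Let $\alpha_k=a/(m+k)^\gamma$ with $a,m>0$ and $\frac12<\gamma\le1$; the shift $m$ is called $b$ in~\cite{CN}. Then $S=\sum_{k\ge0}\alpha_k^2$ is finite. For $\rho>0$, comparing the sum with an integral gives
\begin{equation}\label{eq:R}
\exp\Bigl(-\rho\sum_{k=0}^{n-1}\alpha_k\Bigr)\le R_n(\rho):=
\begin{cases}
\bigl(\frac{m}{m+n}\bigr)^{a\rho},&\gamma=1,\\[3pt]
\exp\bigl(-\frac{a\rho}{1-\gamma}\bigl((m+n)^{1-\gamma}-m^{1-\gamma}\bigr)\bigr),&\gamma<1.
\end{cases}
\end{equation}
Also, since $\alpha_k-\alpha_{k+1}\sim\gamma\alpha_k/k$,
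\[
\delta_k:=\frac{\alpha_k-\alpha_{k+1}}{\alpha_k^2}\ \longrightarrow\ \delta:=
\begin{cases}1/a,&\gamma=1,\\0,&\gamma<1.\end{cases}
\]
In this notation, Theorems 6.6 and 7.6 of~\cite{CN} say that $A_0=O(R_n(2\sigma_\ell^2))$, $B_0=O(R_n(\sigma_{\min}^2))$, and $C_0=O(n^{-\eta})$ for some $\eta>0$, as $n\to\infty$.

We use the following form of Chung's lemma~\cite{Ch}. Its proof, by subtracting the expected rate, is the classical one; see also~\cite[Theorem 2.1]{JLMQ}.

\begin{lemma}\label{lem:chung}
Let $K,\rho>0$ with $\rho\ne\delta$. If $y_k\ge0$ and $y_{k+1}\le(1-\rho\alpha_k)y_k+K\alpha_k^2$ for all large $k$, then $y_n=O(\alpha_n+R_n(\rho))$.
\end{lemma}
\begin{proof}
For any real $D$, the hypothesis can be rewritten in terms of $z_k=y_k-D\alpha_k$ as
\begin{equation}\label{eq:z}
z_{k+1}\le(1-\rho\alpha_k)z_k+\alpha_k^2\bigl[K-D(\rho-\delta_k)\bigr].
\end{equation}
Take $D=2K/(\rho-\delta)$, which may have either sign. The bracket tends to $-K$. So for all large $k$ we have $z_{k+1}\le(1-\rho\alpha_k)z_k$ and $0\le1-\rho\alpha_k\le\exp(-\rho\alpha_k)$. By~\eqref{eq:R}, $z_n$ is bounded above by a constant times $R_n(\rho)$.
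\end{proof}
\noindent
This yields all the rates without estimating the nested sums in $C_0$.

\begin{theorem}\label{thm:rates}
Under~\eqref{eq:step}, for every $\beta\ge L\sigma_{\max}^2$,
\[
A_0\le R_n(2\sigma_\ell^2),\qquad B_0\le2\beta S\,R_n(\sigma_{\min}^2).
\]
The whole right-hand side of~\eqref{eq:main}, and in particular $C_0$, is $O(n^{-\eta})$, where
\[
\eta=\begin{cases}
\gamma,&\gamma<1,\\
\min\{1,2a\sigma_\ell^2\},&\gamma=1,\ 2a\sigma_\ell^2\ne1,\\
\text{any number in }(0,1),&\gamma=1,\ 2a\sigma_\ell^2=1.
\end{cases}
\]
\end{theorem}
\begin{proof}
The bound on $A_0$ follows from $1-t\le\exp(-t)$ and~\eqref{eq:R}. In the same way, since $2\sigma_\ell^2\ge\sigma_{\min}^2$ and $\alpha_j\sigma_{\min}^2\le\frac12$,
\[
A_{j+1}P_{0,j}\le\exp\Bigl(\sigma_{\min}^2\alpha_j-\sigma_{\min}^2\sum_{i=0}^n\alpha_i\Bigr)\le2R_n(\sigma_{\min}^2),
\]
which bounds $B_0$. (This comparison of factors is also made in~\cite[Lemma 6.3]{CN}.)

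The right-hand side of~\eqref{eq:main} is $U_{n+1}$. With $U_0=u_0$, definition~\eqref{eq:U} says that
\[
U_{k+1}=(1-2\alpha_k\sigma_\ell^2)U_k+\alpha_k^2(\beta W_k+2LF_*),
\]
and $W_k\le w_0+2\sigma^2S$ by~\eqref{eq:W}. Apply Lemma~\ref{lem:chung} with $\rho=2\sigma_\ell^2$. If $2\sigma_\ell^2=\delta$, apply it with any smaller $\rho>0$, which is allowed because $U_k\ge0$.
\end{proof}
\noindent
If $a$ and $m$ violate~\eqref{eq:step}, only finitely many factors in the products~\eqref{eq:coef} are negative. Taking absolute values then changes only the constants in this proof, so $|A_0|$, $|B_0|$ and $|C_0|$ have the same rates for all $a,m>0$.

For comparison, Lemmas 6.4--6.5 of~\cite{CN} give $\eta=\min\{1,a\sigma_{\min}^2\}$ for $\gamma=1$, and their Lemmas 7.4--7.5 give $\eta=2\gamma-1$ for $\gamma<1$.

The results of~\cite{CN} quoted above are now proved. Because~\eqref{eq:id} is an equality, the argument also shows that the rate $\alpha_n$ is attained. The limit below is the classical asymptotic variance of stochastic approximation~\cite{Ch,Fa}.

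\begin{corollary}\label{cor:limit}
Let $\tau_\ell^2=M\sum_{i=1}^Mr_i^2\langle a_i,v_\ell\rangle^2$. Under~\eqref{eq:step}, if $2\sigma_\ell^2>\delta$, then
\[
\lim_{n\to\infty}\frac{\E[\langle e_n,v_\ell\rangle^2]}{\alpha_n}=\frac{\tau_\ell^2}{2\sigma_\ell^2-\delta}.
\]
\end{corollary}
\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:rates}, applied to every component, give $w_k\to0$. Hence
\[
s_k:=\E\langle g_k,v_\ell\rangle^2=M\sum_{i=1}^M\langle a_i,v_\ell\rangle^2\,\E(Ae_k+r)_i^2\ \longrightarrow\ \tau_\ell^2 .
\]
By~\eqref{eq:id}, relation~\eqref{eq:z} is an equality for $y_k=u_k$, $\rho=2\sigma_\ell^2$ and $s_k$ in place of $K$. Let $\varepsilon>0$ and $D=(\tau_\ell^2\pm\varepsilon)/(\rho-\delta)$. The bracket tends to $\mp\varepsilon$, so, as in Lemma~\ref{lem:chung}, $\pm(u_n-D\alpha_n)$ is bounded above by a constant times $R_n(\rho)$. Since $\rho>\delta$, we have $R_n(\rho)=o(\alpha_n)$. Divide by $\alpha_n$, and let $n\to\infty$ and then $\varepsilon\to0$.
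\end{proof}

\section{Comments}
The phase transition in~\cite{CN} is inferred from upper bounds and experiments. When $\tau_\ell>0$ and $2\sigma_\ell^2>\delta$, Corollary~\ref{cor:limit} proves that the slowdown occurs. By~\eqref{eq:mean}, the squared mean of the component is $O(R_n(2\sigma_\ell^2))=o(\alpha_n)$, whereas its second moment has exact order $\alpha_n$. All such components eventually decay at the same rate, and $\ell$ affects only the constant.

Full column rank is needed to define $c(A)$, but the proof of Theorem~\ref{thm:main} never divides by $\sigma_{\min}$. With $\beta=L\sigma_{\max}^2$, that theorem holds for every nonzero $A$ and every minimizer $x_*$, with $\sigma_{\min}=0$ in the rank-deficient case.

\end{document}
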